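\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb F}
\newcommand{\polylog}{\mathrm{polylog}}

\title{The price of certainty in one-way reconciliation of sparse key-value sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Player $A$ holds a string $s$ of length $u$ over the alphabet $[\sigma]$ with $n$ non-zero entries, that is, a set of $n$ key-value pairs. Player $C$ holds a string at Hamming distance at most $k$ from $s$, where $2k\le n\le u/2$, and must recover $s$ from a single message. With shared randomness and a constant probability of error, the optimal message has $k\log(u\sigma/k)\pm O(k)$ bits. How many more bits are needed if player $C$ may never err?

We answer this question for sparse strings, up to $O(k\log 2k)$ bits. Let $L=\max(u\sigma,\sigma^2)$. Standard arguments show that an error-free protocol needs $k\log L-k\log k-2k$ bits. For $n\le L^{1/4}$ we give an error-free protocol that sends at most $k\log L+4k+2\log n+1$ bits. It runs in time $n\cdot\polylog(u\sigma)$, expected for the sender and worst-case for the receiver. For $n\le L^{1/4-\delta}$, with $\delta>0$ fixed, a non-constructive variant removes the term $2\log n$, so that the optimum for fixed $k$ is $k\log L\pm O(1)$. In this range and to this precision, certainty is free when values are no longer than keys, and costs $k\log(\sigma/u)$ bits otherwise.
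\end{abstract}

\section{Introduction}
Two players $A$ and $C$ store copies of a table of key-value pairs, and the copies have drifted apart. We view them as strings $s$ and $t$ of length $u$ over the alphabet $[\sigma]$. A position is a key, a non-zero character is its value, and a zero marks an absent key. The string $s$ has $n$ non-zero entries. The two strings differ in at most $k$ positions, each of which is a missing key, an extra key or a modified value.

In \emph{one-way set reconciliation}, player $A$ sends one message, computed from $s$ alone, and player $C$ has to output $s$. Belazzougui~\cite{Bel16} gave a Las Vegas reduction from this problem to error correction. It yields messages of $O(k\log(u\sigma))$ bits and a running time nearly linear in $n$. Unlike the usual protocols based on hashing, it succeeds with certainty.

We ask what this certainty costs. Writing down one difference takes $\log(u\sigma)$ bits. Can a sender who does not know the differences spend just that much on each of them, and never fail? The answer lies in the leading constant of the message size, which the bounds of~\cite{Bel16} leave unspecified.

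If errors are tolerated, the answer is yes. A shared random hash of $s$ with $k\log(u\sigma/k)+O(k)$ bits identifies $s$ among the strings close to $t$. Efficient randomized sketches include those of~\cite{PL07,GM11}, and recent work brings the size of such sketches close to the counting bound~\cite{KPW26,LXYZ26}.

Without errors, $k\log u+O(k)$ bits suffice for plain sets ($\sigma=2$), using characteristic polynomials~\cite{MTZ03} or BCH syndromes~\cite{DORS08}. For general $\sigma$ there are three standard solutions. We give their sizes up to an additive $O(k)$.
\begin{enumerate}
\item One can treat each pair as an element of a universe of size $u\sigma$. A modified value then counts as a deletion and an insertion, and the message has $2k\log(u\sigma)$ bits.
\item One can send a Reed-Solomon syndrome of the whole string, which has $2k\log\max(u,\sigma)$ bits. For fixed $k$ and fixed $\sigma\ge 2k$, the codes of Yekhanin and Dumer~\cite{YD04} lower the coefficient of $\log u$ in the redundancy to $2k-2+1/(2k-1)$. We know of no codes that reach the coefficient $k$ for general $k$ and $\sigma$.
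\item One can reconcile the keys first, and then the string of the $n$ values. This takes $k\log u+2k\log\max(n,\sigma)$ bits.
\end{enumerate}

Our main result is an error-free protocol that sends
\[
k\log\max(u\sigma,\sigma^2,n^4)+O(k+\log n)
\]
bits and runs in time $n\cdot\polylog(u\sigma)$ (Theorem~\ref{thm:fast}). Let $L=\max(u\sigma,\sigma^2)$. For $n\le L^{1/4}$ this size is optimal up to $k\log k+O(k+\log n)$ bits. With $128$-bit keys, $64$-bit values and $n=2^{32}$, the three solutions above spend about $384$, $256$ and $256$ bits per difference. Ours spends $192$, the length of one pair. With $n=u^{1/4}$ and constant $\sigma$, the third solution has leading term $\frac32k\log u$ and ours has $k\log u$.

The idea is simple. A Reed-Solomon code over $\F_q$ spends $2\log q$ bits per error, half on its position and half on its value. Nothing is wasted if the length of the string equals the size of its alphabet. We therefore move bits from the keys into the values until the two have equal length. For an arbitrary string this would merge different entries. For a sparse string, player $A$ can choose the shortened keys so that his own entries stay apart, and he can check that they do. Entries of player $C$ may merge, but this creates no new differences.

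The ingredients are classical. They are perfect hashing into a quadratic range~\cite{FKS84}, quotienting~\cite{Pagh01}, and the view of a Reed-Solomon word as a set of points of $\F_q^2$~\cite{KS64}. Letting the sender choose and verify the hash function comes from~\cite{Bel16}, which also uses quotienting. That reduction builds three tables of length $\Theta(n)$ and pays for $k$ errors in each. We build one much longer table, and never store its empty cells.

For small $k$, the description of the hash function is a constant fraction of the message. Our second result removes this cost, non-constructively, when $n\le L^{1/4-\delta}$. For fixed $k$ and $\delta$ it determines the optimal message size up to an additive constant (Theorem~\ref{thm:tight}).

As a corollary of the first result, we obtain $\sigma$-ary codes of length $u$, constant weight $n$ and fixed distance $2k+1$ whose size is within a factor $k!+o(1)$ of the Johnson bound, provided that $\sigma=o(u)$ and $n=o((u\sigma)^{1/4})$ (Theorem~\ref{thm:codes}). Graham and Sloane~\cite{GS80} achieved this factor for binary codes. For nonbinary codes, Liu and Shangguan~\cite{LS24} achieved the factor $1+o(1)$ when the weight and the alphabet are fixed. Here the weight may grow polynomially, in which case the Gilbert-Varshamov argument loses a factor $\Omega(n^k)$.

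\section{Preliminaries}

\subsection{Model and Notation}
We write $[m]$ for $\{0,\ldots,m-1\}$ and $d(\cdot,\cdot)$ for the Hamming distance. Logarithms are binary and are not rounded. Both players know $u$, $n$, $k$ and $\sigma$. Throughout the paper we assume
\[
\sigma\ge2,\qquad k\ge1,\qquad 2k\le n\le u/2,
\]
and we let $L=\max(u\sigma,\sigma^2)$. An \emph{input} is a string in $[\sigma]^u$ with exactly $n$ non-zero entries, and its \emph{keys} are the positions of these entries. All strings are stored as lists of their non-zero entries. Times are counted in bit operations.

A protocol is \emph{error-free} if player $C$ outputs $s$ for every input $s$, every message that player $A$ can produce from $s$, and every $t$ with $d(s,t)\le k$. In particular, $t$ may depend on the message. All messages of a protocol have the same length. We denote by $R(u,n,k,\sigma)$ the least length achieved by an error-free protocol. Randomness does not affect this quantity, since one message can be fixed for each input.

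Given a systematic code that corrects $k$ errors in strings of length $m$ over $[\tau]$, we denote its redundancy in bits by $r(m,k,\tau)$. For a prime power $q$ we identify $[q]$ with $\F_q$ by a fixed bijection that maps $0$ to $0$. When $q$ is a power of two, this is the binary representation.

\subsection{Tools}
We start with the graph-coloring description of error-free protocols.

\begin{lemma}[\cite{Wit76}]\label{lem:color}
An assignment of messages to inputs gives an error-free protocol if and only if any two distinct inputs at distance at most $2k$ get distinct messages.
\end{lemma}
Indeed, two strings are at distance at most $2k$ exactly when some $t$ is within distance $k$ of both.

The next lemma applies the usual arguments for the Johnson and Singleton bounds.

\begin{lemma}\label{lem:lower}
$R(u,n,k,\sigma)\ge k\log\max(u\sigma/k,\sigma^2)-2k$.
\end{lemma}
Fix $n-k$ non-zero entries, and add $k$ further non-zero entries in all possible ways. This gives
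\begin{equation}\label{eq:family}
\binom{u-n+k}{k}(\sigma-1)^k\ge\Big(\frac{u\sigma}{4k}\Big)^k
\end{equation}
inputs at pairwise distance at most $2k$. Alternatively, fix all $n$ keys and all but $2k$ of the values. This gives $(\sigma-1)^{2k}\ge(\sigma^2/4)^k$ such inputs. The bound follows from Lemma~\ref{lem:color}.

We use Reed-Solomon codes~\cite{RS60} through their syndromes.

\begin{definition}
Let $w$ be a string of length $q$ over $\F_q$ whose cells are indexed by $\F_q$. Its \emph{syndrome} is $(p_0(w),\ldots,p_{2k-1}(w))$, where $p_j(w)=\sum_{y}w[y]\,y^j$ and $0^0=1$.
\end{definition}

\begin{lemma}\label{lem:rs}
Let $q\ge 2k$ be a prime power.
\begin{enumerate}
\item Distinct strings at distance at most $2k$ have distinct syndromes.
\item Let $q$ be a power of two. The syndrome of a string with $m$ non-zero cells can be computed in time $(m+k)\cdot\polylog(q)$. A string with at most $k$ non-zero cells can be recovered from its syndrome in time $k\cdot\polylog(q)$. Both algorithms are deterministic.
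\end{enumerate}
\end{lemma}
The first part holds because Vandermonde matrices are invertible. The second part is also standard, and we recall why the times are not proportional to $q$. The field is constructed deterministically in time $\polylog(q)$~\cite{Sho90}. We then use the identity
\[
\sum_y\frac{w[y]}{z-y}=\sum_{j\ge0}p_j(w)\,z^{-j-1}
\]
and fast polynomial arithmetic~\cite{GG13}. To compute the syndrome, we add the $m$ fractions along a balanced tree and expand the sum. To invert it, we reconstruct the fraction from $2k$ terms of its expansion with the fast Euclidean algorithm. The denominator is the product of $z-y$ over the non-zero cells $y$. Berlekamp's trace algorithm~\cite{Ber70} finds its roots in $\log q$ rounds, one for each element of a basis of $\F_q$ over $\F_2$, and each round takes time $k\cdot\polylog(q)$. The contents of the cells are the residues at these roots, which we obtain by multipoint evaluation.

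Finally we need a family of hash functions. Let $q$ be a prime power with $q^2\ge u$. Write a key $x\in[u]$ as $x=a_x+q\,b_x$ with integers $a_x,b_x\in[q]$. For a \emph{seed} $\theta\in\F_q$, define
\[
h_\theta(x)=a_x+\theta\,b_x\qquad\text{(computed in $\F_q$).}
\]
We call $\theta$ \emph{good} for a set $X\subseteq[u]$ if $h_\theta$ is injective on $X$, and \emph{bad} otherwise. A seed is good for an input if it is good for its set of keys.

\begin{lemma}\label{lem:hash}
At most $\binom n2$ seeds are bad for a given set of $n$ keys.
\end{lemma}
Let $x\ne x'$. If $b_x=b_{x'}$, then $a_x\neq a_{x'}$ and the two keys never collide. Otherwise they collide only for $\theta=(a_x-a_{x'})/(b_{x'}-b_x)$.

\section{The reduction}\label{sec:red}
We reduce the problem to a single instance of correcting $k$ errors in a string of length $q$ over the alphabet $[\tau]$. The prime power $q$ and the integer $\tau$ may be chosen freely, subject to
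\begin{equation}\label{eq:cond}
q\ge n^2,\qquad q^2\ge u,\qquad \tau>\lceil u/q\rceil(\sigma-1).
\end{equation}
We give $[\tau]$ the structure of an abelian group with neutral element $0$. When $\tau=q$, we use the additive group of $\F_q$.

For the least admissible $\tau$, a string of the new kind can suffer $q(\tau-1)\le(u+q)(\sigma-1)$ different single errors, against $u(\sigma-1)$ for the original string. So for $q$ much smaller than $u$, the reduction trades length for alphabet size and leaves the cost of describing an error almost unchanged.

A pair $(x,v)$ with $v\ne0$ is represented by the cell $h_\theta(x)$ and the integer \emph{label}
\[
\ell(x,v)=b_x(\sigma-1)+v.
\]
Since $b_x\le\lceil u/q\rceil-1$, the label lies in $\{1,\ldots,\tau-1\}$. The \emph{folding} of a string $s\in[\sigma]^u$ is the string $\Phi_\theta(s)$ of length $q$ given by
\[
\Phi_\theta(s)[y]=\sum_{x:\ s[x]\ne0,\ h_\theta(x)=y}\ell(x,s[x]),
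\]
where the sum is taken in the group. This is defined for every string and every seed, good or bad.

\subsection{Sender protocol}
Player $A$ draws $\theta$ uniformly from $[n^2]$, hashes his $n$ keys, and sorts the results to test whether $\theta$ is good. He repeats this until the test succeeds. By Lemma~\ref{lem:hash}, the expected number of trials is less than two.

He then sends $\theta$, using $\lceil2\log n\rceil$ bits, followed by the redundancy of $\Phi_\theta(s)$ under a systematic code that corrects $k$ errors.

\subsection{Receiver protocol}
Player $C$ computes $\Phi_\theta(t)$ and corrects it with the received redundancy. He then turns every non-zero cell of the corrected string into a pair. If cell $y$ contains $z$, he finds the unique integers $b\ge0$ and $v\in\{1,\ldots,\sigma-1\}$ with $z=b(\sigma-1)+v$. He computes $a=y-\theta b$ in $\F_q$ and outputs the pair $(a+qb,\,v)$. We call this last step \emph{unfolding}.

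\subsection{Analysis}
Correctness rests on two properties of the folding.

\begin{lemma}\label{lem:fold}
For every seed $\theta$ and all strings $s,t\in[\sigma]^u$ we have $d(\Phi_\theta(s),\Phi_\theta(t))\le d(s,t)$. If $\theta$ is good for an input $s$, then unfolding $\Phi_\theta(s)$ returns $s$.
\end{lemma}
Position $x$ contributes only to cell $h_\theta(x)$, which does not depend on the character at $x$. Changing one position therefore changes at most one cell, whether the change is an insertion, a deletion or a new value. This proves the first claim.

If $\theta$ is good for $s$, then every cell receives at most one label. Labels are non-zero, so the non-zero cells are exactly the cells of the keys of $s$. The label of $(x,v)$ determines $b_x$ and $v$, and the cell then determines $a_x$. This proves the second claim.

It follows that $\Phi_\theta(t)$ differs from $\Phi_\theta(s)$ in at most $k$ cells, that the code restores $\Phi_\theta(s)$, and that player $C$ outputs $s$.

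\begin{theorem}\label{thm:red}
For every prime power $q$ and every integer $\tau$ that satisfy~\eqref{eq:cond}, there is an error-free protocol that sends $r(q,k,\tau)+\lceil2\log n\rceil$ bits.
\end{theorem}

We now make the length and the alphabet size equal. Let $M=\max(L,n^4)$, let $q$ be the power of two with $2\sqrt M\le q<4\sqrt M$, and let $\tau=q$. The first two conditions of~\eqref{eq:cond} clearly hold. The third holds because
\[
\lceil u/q\rceil(\sigma-1)<\frac{u\sigma}{q}+\sigma\le\frac{\sqrt M}{2}+\sqrt M<q.
\]
Player $A$ sends the syndrome of $\Phi_\theta(s)$ as the redundancy. It has $2k\log q<k\log M+4k$ bits. Player $C$ subtracts the syndrome of $\Phi_\theta(t)$ and obtains the syndrome of $\Phi_\theta(s)-\Phi_\theta(t)$. This string has at most $k$ non-zero cells, so he can recover it by Lemma~\ref{lem:rs}.

Each string handled by the players has at most $n+k$ non-zero cells, and $\log q=O(\log(u\sigma))$. Apart from the algorithms of Lemma~\ref{lem:rs}, the players only sort lists and perform a constant number of arithmetic operations per entry and per trial. We have proved the following.

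\begin{theorem}\label{thm:fast}
There is an error-free protocol that sends at most
\[
k\log\max(u\sigma,\sigma^2,n^4)+4k+2\log n+1
\]
bits. It runs in time $n\cdot\polylog(u\sigma)$, expected for the sender and deterministic for the receiver.
\end{theorem}

The term $4k$ comes only from rounding. In the example of the introduction, $q=\tau=2^{96}$ satisfies~\eqref{eq:cond}, and the message has $192k+64$ bits.

The inputs that share a message form a constant-weight code, and we now estimate the size of such codes. Let $N=\binom un(\sigma-1)^n$ be the number of inputs. The Johnson bound (see~\cite[Theorem 1.2]{LS24}) says that a set of inputs with minimum distance at least $2k+1$ has size at most
\[
B=\frac{(\sigma-1)^{n-k}\binom{u}{n-k}}{\binom nk}=\frac{N}{\binom{u-n+k}{k}(\sigma-1)^k}.
\]
Let $k$ be fixed and let $u\to\infty$ with $\sigma=o(u)$ and $n=o((u\sigma)^{1/4})$. Take $q=\tau$ to be the least prime that is at least $\sqrt{u(\sigma-1)}+\sigma$. By the prime number theorem, $q^2=(1+o(1))\,u(\sigma-1)$, so $n^2=o(q)$. Moreover $q^2\ge u$ and
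\[
\lceil u/q\rceil(\sigma-1)\le\sqrt{u(\sigma-1)}+\sigma-1<q,
\]
so~\eqref{eq:cond} holds for large $u$.

By Lemma~\ref{lem:hash} and averaging, some $\theta\in\F_q$ is good for at least $(1-\binom n2/q)N=(1-o(1))N$ inputs. Split these inputs into $q^{2k}$ classes according to the syndrome of their folding. By Lemmas~\ref{lem:rs} and~\ref{lem:fold}, each class has minimum distance at least $2k+1$. The largest class has at least $(1-o(1))N/(u(\sigma-1))^k$ elements. Since $n=o(u)$, we have $\binom{u-n+k}k=(1+o(1))\,u^k/k!$, and we obtain the following.

\begin{theorem}\label{thm:codes}
Let $k$ be fixed, and let $u\to\infty$ with $2\le\sigma=o(u)$ and $2k\le n=o((u\sigma)^{1/4})$. There are $\sigma$-ary codes of length $u$, constant weight $n$ and minimum distance at least $2k+1$ with at least $(1-o(1))\,B/k!$ words.
\end{theorem}

\section{Improved reduction}
When $k$ is constant and $n$ is a power of $u$, the $2\log n$ bits of the seed affect the leading term of the message size. We now show that almost all of them can be saved. The protocol of this section uses two tables obtained by the probabilistic method, and we make no claim about its running time.

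\begin{theorem}\label{thm:seedless}
Let $0<\delta<1/4$ and $n\le L^{1/4-\delta}$. Then
\[
R(u,n,k,\sigma)\le k\log L+4k+\log\frac{k+6}{\delta}+1.
\]
\end{theorem}

Let $q=\tau$ be the power of two with $2\sqrt L\le q<4\sqrt L$, as in the proof of Theorem~\ref{thm:fast}. The first symbol of the syndrome is
\[
p_0(\Phi_\theta(s))=\sum_{x:\ s[x]\neq0}\ell(x,s[x]),
\]
which does not depend on $\theta$. We call it the \emph{checksum} of $s$. Since the checksum is sent anyway, the players can use it to agree on $O(k/\delta)$ candidate seeds, and player $A$ only has to name a good candidate.

For some inputs all the candidates are bad. We will see that this makes the checksum predictable, in the sense that fewer than $n$ checksums occur among the nearby inputs of this kind. Player $A$ can then replace the checksum by a short hash of it, and spend the saved bits on a seed. Separating the members of a short list by hashing is a standard step in error-free communication~\cite{Orl90}. The cost of naming a hash function is also the subject of the recent seed recycling technique for synchronization errors~\cite{BWHV26}.

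We will use the following estimates. The hypothesis gives
\begin{equation}\label{eq:ratio}
n^2/q\le L^{-2\delta}/2.
\end{equation}
By Lemma~\ref{lem:hash}, a uniform seed from $\F_q$ is therefore bad for a given set of $n$ keys with probability at most $L^{-2\delta}/4$. Our standing assumptions give $2\le n\le u\le L$ and $L\ge8$, and hence $q\le L^2$.

Let $c=\lceil(k+2)/\delta\rceil$. The first table holds a seed $\theta(p,i)$ for every $p\in\F_q$ and $i\in[c]$.

\begin{definition}
A set $X$ of $n$ keys \emph{blocks} $p\in\F_q$ if all the seeds $\theta(p,0),\ldots,\theta(p,c-1)$ are bad for $X$. We denote by $\Lambda(X)$ the set of all $p$ that are blocked by some set $X'$ of $n$ keys with $|X'\setminus X|\le k$.
\end{definition}

\begin{lemma}\label{lem:first}
The first table can be chosen so that $|\Lambda(X)|<n$ for every set $X$ of $n$ keys.
\end{lemma}
Choose all entries independently and uniformly from $\F_q$. If the conclusion fails, there are a set $X$, distinct elements $z_1,\ldots,z_n\in\F_q$, and sets $X_1,\ldots,X_n$ of $n$ keys each, such that $|X_j\setminus X|\le k$ and $X_j$ blocks $z_j$ for every $j$.

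There are at most $u^n$ choices for $X$ and at most $q^n$ choices for $z_1,\ldots,z_n$. Each $X_j$ arises from $X$ by removing $k$ keys and adding $k$ keys, some of which may be among the removed ones. So there are at most $(nu)^k$ choices for each $X_j$. Once all these choices are fixed, the event requires each of $cn$ distinct entries of the table to be bad for a prescribed set. This has probability at most $L^{-2\delta cn}$. The total probability of failure is thus at most
\[
\big(u\,q\,(nu)^k\,L^{-2\delta c}\big)^n\le\big(L^{2k+3}\,L^{-2k-4}\big)^n<1,
\]
which proves the lemma.

We fix such a table and let $J=\lfloor3n\log L\rfloor$. The second table holds, for every $j\in[J]$, a seed $\theta_j$ and a function $g_j:\F_q\to[4n]$.

\begin{lemma}\label{lem:second}
The second table can be chosen so that for every set $X$ of $n$ keys and every $p\in\F_q$ there is an index $j$ with the following two properties.
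\begin{enumerate}
\item The seed $\theta_j$ is good for $X$.
\item $g_j(p')\ne g_j(p)$ for all $p'\in\Lambda(X)\setminus\{p\}$.
\end{enumerate}
\end{lemma}
Choose all the seeds and functions independently and uniformly. For fixed $X$, $p$ and $j$, the first property fails with probability at most $1/4$. By Lemma~\ref{lem:first}, the second fails with probability at most $n/(4n)=1/4$. Hence all $J$ indices fail with probability at most $2^{-J}<2L^{-3n}$. There are at most $u^nq\le L^{2n}$ pairs $(X,p)$, and the union bound proves the lemma.

Both tables depend only on the parameters, and they are part of the protocol. Let $s$ be an input with set of keys $X$ and checksum $p$. Player $A$ sends a message of one of two types.
\begin{enumerate}
\item If $X$ does not block $p$, he takes the least $i$ such that $\theta=\theta(p,i)$ is good for $X$. The message consists of $i$ and the whole syndrome of $\Phi_\theta(s)$, whose first symbol is $p$.
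\item If $X$ blocks $p$, he takes the least $j$ that has the two properties of Lemma~\ref{lem:second} for $X$ and $p$, and lets $\theta=\theta_j$. The message consists of $j$, of $g_j(p)$, and of the last $2k-1$ symbols of the syndrome of $\Phi_\theta(s)$.
\end{enumerate}
Messages of different types are regarded as different.

We check the condition of Lemma~\ref{lem:color}. Let $s'$ be an input with set of keys $X'$ and checksum $p'$. Assume that $d(s,s')\le2k$ and that $s$ and $s'$ get the same message. We first show that $p=p'$. For a message of the first type this is immediate. For a message of the second type, note that $|X|=|X'|$ implies
\[
2\,|X'\setminus X|\le d(s,s')\le2k.
\]
Since $X'$ blocks $p'$, it follows that $p'\in\Lambda(X)$. As $g_j(p')=g_j(p)$, the choice of $j$ forces $p'=p$.

In both cases the two inputs therefore use the same seed $\theta$, which is good for both, and their foldings have the same syndrome. The foldings are at distance at most $2k$ by Lemma~\ref{lem:fold}, so they are equal by Lemma~\ref{lem:rs}. Unfolding gives $s=s'$.

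It remains to count the messages. There are at most $c\,q^{2k}\le\frac{k+3}{\delta}\,q^{2k}$ of the first type. By~\eqref{eq:ratio} and the inequality $2\delta\log L\le L^{2\delta}$, the number of messages of the second type is at most
\[
4nJ\,q^{2k-1}\le12\,\frac{n^2}{q}\,(\log L)\,q^{2k}\le6\,L^{-2\delta}(\log L)\,q^{2k}\le\frac3\delta\,q^{2k}.
\]
Player $A$ can thus send the index of his message in a list of at most $\frac{k+6}{\delta}\,q^{2k}$ possibilities. Since $2k\log q<k\log L+4k$, this proves Theorem~\ref{thm:seedless}.

Together with Lemma~\ref{lem:lower}, we obtain the following.

\begin{theorem}\label{thm:tight}
Let $0<\delta<1/4$, $2k\le n\le u/2$ and $n\le L^{1/4-\delta}$, where $L=\max(u\sigma,\sigma^2)$. Then
\[
k\log L-k\log k-2k\ \le\ R(u,n,k,\sigma)\ \le\ k\log L+4k+\log\frac{k+6}\delta+1.
\]
For fixed $\delta$, the optimal size is thus $k\log L\pm O(1)$ if $k$ is fixed, and $(1\pm o(1))\,k\log L$ if $k=L^{o(1)}$.
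\end{theorem}

To read off the price of certainty, let $R_{1/3}$ be the optimal message size when the players share random bits and may err with probability $1/3$ on each pair $(s,t)$. At most $(eu\sigma/k)^k$ strings lie within distance $k$ of $t$, so a random hash of $k\log(u\sigma/k)+O(k)$ bits suffices. Conversely, the inputs counted in~\eqref{eq:family} are all within distance $k$ of one string $t$. For some fixing of the random bits, two thirds of them are recovered from this $t$, and these need distinct messages. Hence $R_{1/3}=k\log(u\sigma/k)\pm O(k)$. Under the hypotheses of Theorem~\ref{thm:tight}, and for fixed $\delta$, we conclude that
\[
R(u,n,k,\sigma)-R_{1/3}=k\log\max(1,\sigma/u)\pm O(k\log 2k).
\]

\section{Concluding remarks}
Our upper and lower bounds differ by about $k\log k$ bits. This is the factor $k!$ that separates the codes of Graham and Sloane from the Johnson bound, and we do not remove it. It affects the leading constant when $k$ is a fixed power of $L$.

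The condition $n\le L^{1/4}$ is the birthday bound for hashing $n$ keys into $\sqrt L$ cells. It is not needed when $\sigma\ge u$, since a Reed-Solomon syndrome of the string itself then has $k\log L+O(k)$ bits. For $\sigma<u$ and larger $n$, Theorem~\ref{thm:fast} still applies and gives about $4k\log n$ bits, but we have no matching lower bound.

We do not know whether $k\log L$ remains the right leading term up to $n=L^{1/2}$. Going further would have consequences for ordinary codes, because the inputs with a fixed set of keys are all the strings of length $n$ over $\sigma-1$ letters. For $n=L^{1/2+\Omega(1)}$, a protocol with leading term $k\log L$ would give codes for these strings with redundancy $(2-\Omega(1))\,k\log n$.

It would also be interesting to achieve the message size of Theorem~\ref{thm:seedless} with the running time of Theorem~\ref{thm:fast}.

\begin{thebibliography}{99}

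\bibitem{Bel16}
D.~Belazzougui.
Optimal Las Vegas reduction from one-way set reconciliation to error correction.
\emph{Theoretical Computer Science}, 621:14--21, 2016. arXiv:1512.05028.

\bibitem{Ber70}
E.~R. Berlekamp.
Factoring polynomials over large finite fields.
\emph{Mathematics of Computation}, 24:713--735, 1970.

\bibitem{BWHV26}
Q.~D. Bui, S.~Wang, M.~Hagiwara, and V.~K. Vu.
Seed recycling: explicit codes for mixed synchronization errors matching the leading term of the Gilbert--Varshamov bound.
arXiv:2610.15631, 2026.

\bibitem{DORS08}
Y.~Dodis, R.~Ostrovsky, L.~Reyzin, and A.~Smith.
Fuzzy extractors: how to generate strong keys from biometrics and other noisy data.
\emph{SIAM Journal on Computing}, 38(1):97--139, 2008.

\bibitem{FKS84}
M.~L. Fredman, J.~Koml\'os, and E.~Szemer\'edi.
Storing a sparse table with $O(1)$ worst case access time.
\emph{Journal of the ACM}, 31(3):538--544, 1984.

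\bibitem{GG13}
J.~von~zur Gathen and J.~Gerhard.
\emph{Modern Computer Algebra}.
Cambridge University Press, third edition, 2013.

\bibitem{GM11}
M.~T. Goodrich and M.~Mitzenmacher.
Invertible Bloom lookup tables.
In \emph{49th Allerton Conference}, 2011.

\bibitem{GS80}
R.~L. Graham and N.~J.~A. Sloane.
Lower bounds for constant weight codes.
\emph{IEEE Transactions on Information Theory}, 26(1):37--43, 1980.

\bibitem{KS64}
W.~H. Kautz and R.~C. Singleton.
Nonrandom binary superimposed codes.
\emph{IEEE Transactions on Information Theory}, 10(4):363--377, 1964.

\bibitem{KPW26}
J.~Klausen, R.~Pagh, and S.~Walzer.
Stuffed IBLTs: optimal linear multiset sketches.
arXiv:2609.17487, 2026.

\bibitem{LS24}
M.~Liu and C.~Shangguan.
Approximate generalized Steiner systems and near-optimal constant weight codes.
arXiv:2401.00733, 2024.

\bibitem{LXYZ26}
T.~Liu, R.~Xu, T.~Yang, and K.~Zhou.
Linear set reconciliation with $O(d)$ additive redundancy.
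arXiv:2611.11409, 2026.

\bibitem{MTZ03}
Y.~Minsky, A.~Trachtenberg, and R.~Zippel.
Set reconciliation with nearly optimal communication complexity.
\emph{IEEE Transactions on Information Theory}, 49(9):2213--2218, 2003.

\bibitem{Orl90}
A.~Orlitsky.
Worst-case interactive communication I: two messages are almost optimal.
\emph{IEEE Transactions on Information Theory}, 36(5):1111--1126, 1990.

\bibitem{Pagh01}
R.~Pagh.
Low redundancy in static dictionaries with constant query time.
\emph{SIAM Journal on Computing}, 31(2):353--363, 2001.

\bibitem{PL07}
E.~Porat and O.~Lipsky.
Improved sketching of Hamming distance with error correcting.
In \emph{Combinatorial Pattern Matching}, 2007.

\bibitem{RS60}
I.~S. Reed and G.~Solomon.
Polynomial codes over certain finite fields.
\emph{Journal of the SIAM}, 8(2):300--304, 1960.

\bibitem{Sho90}
V.~Shoup.
New algorithms for finding irreducible polynomials over finite fields.
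\emph{Mathematics of Computation}, 54:435--447, 1990.

\bibitem{Wit76}
H.~S. Witsenhausen.
The zero-error side information problem and chromatic numbers.
\emph{IEEE Transactions on Information Theory}, 22(5):592--593, 1976.

\bibitem{YD04}
S.~Yekhanin and I.~Dumer.
Long nonbinary codes exceeding the Gilbert--Varshamov bound for any fixed distance.
\emph{IEEE Transactions on Information Theory}, 50(10):2357--2362, 2004.

\end{thebibliography}

\end{document}
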